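# Speed Limits for Generative Solvers of the Euler Equations: Sweeping, Wasserstein Action, and Turbulence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative solver has to transport a law, but it need not follow individual flows. Compactness arguments for such solvers assume that this transport has bounded speed, or bounded action, in $L^2$. We determine when this is possible for incompressible Euler on $\mathbb T^d$, $d\ge2$, started from the fractional Gaussian ensemble of Hurst index $s\in(0,1)$.

Quantitatively, for every ensemble obeying the energy inequality, samples move a distance of order $t^s$ in a short time $t$. The law moves, in both $W_1$ and $W_2$, a distance of order $t^{s/(1-s)}$, $t\sqrt{\log(1/t)}$ or $t$, according as $s<1/2$, $s=1/2$ or $s>1/2$. On the constructive side, some statistical solution can be sampled with bounded mean-square speed if and only if $s>1/2$, and with finite Benamou–Brenier action if and only if $s>1/3$. Kolmogorov's spectrum is thus the borderline case, and it has infinite action.

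## 1. Introduction

At a fixed point, a rough velocity field changes mainly because large eddies carry small ones past it. This sweeping rearranges the small scales, but may leave their statistics almost unchanged. The law of an ensemble could therefore move much more slowly than its members.

**What the law-level theory leaves open.** Armegioiu [Ar] treats generative samplers as operators on laws and measures roughness by structure functions. Time compactness is obtained there from hypotheses on the sampled paths $\Gamma$: a uniform bound on $\mathbb E\|\dot\Gamma(t)\|_2$ (Assumption 7.6), or on $\mathbb E\int\|\dot\Gamma\|_2^p\,dt$ (Assumption 8.6). These hypotheses also constrain the law being approximated. This raises a question:

> *How rough can an ensemble be if its Euler evolution is to be sampled at finite speed, or with finite action?*

Following the trajectories calls for $u\cdot\nabla u\in L^2$, which suggests that one derivative is needed. We show that the thresholds for the law are $1/2$ and $1/3$.

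**Why fractional Gaussian ensembles.** They are the canonical laws with structure function $|h|^s$, and fractional Brownian data are a standard benchmark for statistical solutions [LMP, PP]. They also lie below the classical well-posedness classes, so the estimates must hold for every possible continuation of the data.

**Scope.** The two-sided estimates concern short times and all ensembles satisfying the energy inequality. The existence theorem holds on any finite interval, among statistical solutions of bounded mean energy. The solutions it produces are not claimed to satisfy the energy inequality.

**Contributions.** Put

$$
\omega(t)=\begin{cases}t^{s/(1-s)},&s<1/2,\\ t\sqrt{\log(1/t)},&s=1/2,\\ t,&s>1/2.\end{cases}
$$

**(I) The speed of the law (Sections 3–5).** Every dissipative ensemble issued from the Gaussian law satisfies

$$W_1(\mu_t,\mu_0)\asymp W_2(\mu_t,\mu_0)\asymp\omega(t),\qquad \big(\mathbb E\|u(t)-u(0)\|_2^2\big)^{1/2}\asymp t^s$$

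(Theorem 5.3). A lower bound of order $\omega$ also holds without any energy inequality.

**(II) Solutions with slow sampler paths (Section 6).** For every $0<\alpha\le1$ with $\alpha<s/(1-s)$, we construct a statistical solution that can be sampled at speed $O(t^{\alpha-1})$ (Theorem 6.1).

**(III) Exact thresholds (Section 7).** A statistical solution with root-mean-square sampler speed in $L^p(0,T)$ exists if and only if $s>\frac{p-1}{2p-1}$ (Theorem 7.1). At and below this threshold, the corresponding hypothesis of [Ar] fails for every sequence of samplers converging to a dissipative ensemble.

### 1.1 Motivation and related work

Kraichnan [Kr] and Tennekes [Te] explained why sweeping separates Eulerian from Lagrangian time increments. In Kolmogorov scaling these are $t^{1/3}$ and $t^{1/2}$. The closest rigorous work is Isett's [Is1], which proves improved time regularity along the coarse-scale flow for solutions assumed to remain Hölder continuous. We assume no regularity at positive times, and we obtain the Lagrangian exponent as a two-sided estimate on Eulerian laws.

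Bedrossian and Latocca [BL] proved generic non-invariance of Gaussian laws for two-dimensional Euler with vorticity in $H^\sigma$, $\sigma>3$. Our lower bound gives non-invariance, at the sharp rate, for rough power-law data in every dimension. Small-time Wasserstein action has been studied for parabolic stochastic equations in [As]. Weak solutions exist for all $L^2$ data [Wi], as do admissible ones [DW] (see also [CZZ]), but these results do not estimate the speed of a law. I know of no earlier determination of that speed for rough Euler data.

Several tools are borrowed:

- Fields in which each scale is carried by the coarser ones appear in [AV, JM]. We combine this idea with the classical invariance of white noise under volume-preserving transport, compare [AC].
- Section 4 uses relative energy [BDS] and a form of Lipschitz truncation [AF].
- Section 5 uses an increment identity of Duchon–Robert type [DR].
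- Section 6 uses gluing with negative-norm estimates [Is2, BDSV], a linearized correction in the spirit of [GR], and convex integration [DS] with concentrated steady building blocks [MS, CL].

## 2. The framework: laws, ensembles, sampler paths

This section fixes the initial law and the two classes of solutions.

### 2.1 Notation and the initial law

Let $D=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, with its measure normalized to one. Write $L^2_\sigma$ for the divergence-free fields and $\mathbb P$ for the Leray projector. Wasserstein distances use the $L^2$ norm. For a random field set

$$\|f\|_{\mathbb L^p}=(\mathbb E\|f\|_p^p)^{1/p},\qquad \delta_hf(x)=f(x+h)-f(x).$$

The letters $N,K$ range over $1,2,4,\dots$, and $s\in(0,1)$ and $T>0$ are fixed.

The law $\gamma_s$ is that of the real, centered, homogeneous Gaussian field with $\hat v(0)=0$ and

$$\mathbb E\,\hat v(k)\otimes\overline{\hat v(k)}=|k|^{-d-2s}\,\mathbb P(k),\qquad k\in\mathbb Z^d\setminus\{0\}.$$

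It satisfies $\|\delta_hv\|_{\mathbb L^p}\le C_p|h|^s$ for $p<\infty$. For $\kappa\ge1$ put

$$\sigma(\kappa)=\Big(\sum_{N\le\kappa}N^{2-4s}\Big)^{1/2}.$$

Then $\omega(t)\asymp t\,\sigma(t^{-1/(1-s)})$ for $0<t\le1/2$.

### 2.2 Statistical solutions and dissipative ensembles

A *cylindrical* observable $\Phi$ is a smooth function, with bounded derivatives, of finitely many Fourier modes of $u\in L^2_\sigma$. Its gradient is $D\Phi(u)\in L^2_\sigma$. Set

$$\mathcal G\Phi(u)=\int_Du\otimes u:\nabla D\Phi(u)\,dx .$$

**Definition 2.1 (Statistical solution).** A measurable curve $(\mu_t)_{t\in[0,T]}$ of laws on $L^2_\sigma$ with bounded mean energy is a statistical solution if, for all cylindrical $\Phi$ and all $t$,

$$\int\Phi\,d\mu_t-\int\Phi\,d\mu_0=\int_0^t\!\!\int\mathcal G\Phi\,d\mu_{t'}\,dt'.$$

This is the Liouville formulation. By the chain rule, it holds for the law of any random weak solution of bounded mean energy.

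**Definition 2.2 (Dissipative ensemble).** A dissipative ensemble is a random weakly continuous path $u:[0,T]\to L^2_\sigma$ such that, almost surely, $e(t):=\|u(0)\|_2^2-\|u(t)\|_2^2\ge0$ for all $t$, and

$$\partial_tu+\mathbb P\operatorname{div}(u\otimes u+\mathfrak R)=0$$

for some positive semidefinite measures $\mathfrak R_t$ with $\operatorname{tr}\mathfrak R_t(D)\le e(t)$ for a.e. $t$. We write $\mu_t=\operatorname{Law}u(t)$.

Random admissible weak solutions are the case $\mathfrak R=0$. Allowing $\mathfrak R$ also covers limits in law of Galerkin and vanishing-viscosity approximations, so the class is nonempty.

The chain rule shows that a dissipative ensemble with $\mu_0=\gamma_s$ satisfies

$$\Big|\int\Phi\,d(\mu_t-\mu_0)-\int_0^t\!\!\int\mathcal G\Phi\,d\mu_{t'}dt'\Big|\le\sup_u\|\nabla D\Phi(u)\|_\infty\int_0^t\bar e(t')\,dt',\tag{2.1}$$

where $\bar e=\mathbb Ee$. Statistical solutions satisfy (2.1) with $\bar e=0$.

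**Definition 2.3 (Sampler path).** A sampler path for $(\mu_t)$ is a random absolutely continuous curve $\Gamma:[0,T]\to L^2_\sigma$ with $\operatorname{Law}\Gamma(t)=\mu_t$ for all $t$.

## 3. A Gaussian process that sweeps its small scales

This section constructs a stationary process with marginal $\gamma_s$ that reproduces the sweeping in the Euler equations.

### 3.1 Construction and stationarity

Choose a smooth radial $\varphi$, supported in $\{1/2\le|\xi|\le2\}$, with $\sum_N\varphi(k/N)^2=1$ for $|k|\ge1$. Let $M_N$ be the Fourier multiplier with symbol $\varphi(k/N)|k|^{-s-d/2}\mathbb P(k)$. Its kernel $m_N$ is the periodization of $N^{d/2-s}m(N\cdot)$ for a fixed Schwartz function $m$.

Starting from independent $\mathbb R^d$-valued white noises $\zeta_N(0)$, solve

$$\partial_t\zeta_N+b_N\cdot\nabla\zeta_N=0,\qquad z_N=M_N\zeta_N,\qquad b_N=\sum_{N'<N}z_{N'} .\tag{3.1}$$

The system is triangular. Each $b_N$ is smooth, divergence-free and determined by the preceding equations, so there is a unique solution for all $t\in\mathbb R$. The solution maps $\theta_t$ form a flow on sequences of distributions. Put

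$$Z_K=\sum_{N\le K}z_N,\qquad z=\sum_Nz_N,\qquad \mathcal F_N=\sigma\big(\zeta_{N'}(0):N'<N\big).$$

**Lemma 3.1 (Stationarity).** Conditionally on $\mathcal F_N$, the distribution $\zeta_N(t)$ is a white noise. Consequently $\theta_t$ preserves the law of the noises, and $z(t)$ has law $\gamma_s$ for every $t$.

*Proof.* The flow $X_t$ of $b_N$ is $\mathcal F_N$-measurable and preserves volume. Hence $\langle\zeta_N(t),\phi\rangle=\langle\zeta_N(0),\phi\circ X_t\rangle$ is conditionally centered Gaussian with variance $\|\phi\|_2^2$. The earlier noises at time $t$ are $\mathcal F_N$-measurable, so the $\zeta_N(t)$ are independent white noises. Summing the covariances of the $z_N(t)$ gives that of $\gamma_s$. ∎

In particular, for $i\geq0$ and $p<\infty$,

$$\|\nabla^iz_N\|_{\mathbb L^p}\le CN^{i-s},\qquad\|\nabla Z_K\|_{\mathbb L^p}\le CK^{1-s},\qquad\|z-Z_K\|_{\mathbb L^p}\le CK^{-s}.\tag{3.2}$$

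Differentiating (3.1) gives

$$\partial_t^jz_N(t,x)=\big\langle\zeta_N(t),(\partial_t+b_N\cdot\nabla)^jm_N(x-\cdot)\big\rangle .\tag{3.3}$$

By induction on $N$, every space-time derivative of $z_N$ has a spatial supremum with finite moments of all orders.

### 3.2 The Euler residual

Define

$$g_N=(\partial_t+b_N\cdot\nabla)z_N,\qquad f_N=g_N+z_N\cdot\nabla Z_N .$$

Telescoping gives

$$F_K:=\partial_tZ_K+Z_K\cdot\nabla Z_K=\sum_{N\le K}f_N .$$

**Lemma 3.2 (Size of the residual).** For $2\le p<\infty$,

$$\|g_N\|_{\mathbb L^p}+\|f_N\|_{\mathbb L^p}\le CN^{1-2s},\qquad\|F_K\|_{\mathbb L^p}\le C\sigma(K),\qquad(\mathbb E\|f_N\|_{\dot H^{-1}}^p)^{1/p}\le CN^{-2s}.$$

*Proof.* At a fixed $(t,x)$, each of $g_N,f_N,F_K$ is a quadratic polynomial in the noises $\zeta_{N'}(t)$, with law independent of $(t,x)$. All moments of Gaussian polynomials of bounded degree are comparable [Ja, Ch. 5]. For the first two estimates we may therefore take $p=2$.

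**Step 1: one layer.** By (3.3),

$$g_N(x)=\int_D\big(b_N(x)-b_N(y)\big)\cdot\nabla m_N(x-y)\,\zeta_N(t,dy).$$

Conditioning on $\mathcal F_N$ yields

$$\mathbb E|g_N(x)|^2\le C\|\nabla b_N\|_{\mathbb L^2}^2\int_D|h|^2|\nabla m_N(h)|^2dh\le CN^{2-4s}.$$

The bound on $f_N$ follows from (3.2).

**Step 2: orthogonality.** The terms $g_N$ and $z_N\cdot\nabla b_N$ are linear in $\zeta_N(t)$. Homogeneity gives $\mathbb E\,z_N\cdot\nabla z_N=\operatorname{div}\mathbb E\,z_N\otimes z_N=0$. Thus $\mathbb E[f_N|\mathcal F_N]=0$. Since $f_N$ is $\mathcal F_{2N}$-measurable, the $f_N$ are orthogonal in $\mathbb L^2$. This proves the bound on $F_K$.

**Step 3: the negative norm.** We have $f_N=\partial_tz_N+\operatorname{div}(Z_N\otimes Z_N-b_N\otimes b_N)$. Only the products of $z_N$ with $z_{N'}$, $N/8\le N'\le N$, contribute to frequencies $|k|\le N/4$. Hence

$$\|f_N\|_{\dot H^{-1}}\le\frac4N\|f_N\|_2+C\sum_{N/8\le N'\le N}\|z_N\|_4\|z_{N'}\|_4 .$$

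Apply Step 1 and (3.2). ∎

### 3.3 Displacement of samples

**Lemma 3.3 (Random sweeping).** For small $t>0$, $\|z(t)-z(0)\|_{\mathbb L^2}\asymp t^s$.

*Proof.* The increments $z_N(t)-z_N(0)$ are $\mathcal F_{2N}$-measurable and have conditional mean zero given $\mathcal F_N$. They are therefore orthogonal. From $\partial_tz_N=g_N-b_N\cdot\nabla z_N$ we obtain $\|\partial_tz_N\|_{\mathbb L^p}\le CN^{1-s}$. Thus

$$\|z(t)-z(0)\|_{\mathbb L^2}^2\le C\sum_N\min(N^{-2s},t^2N^{2-2s})\le Ct^{2s}.$$

For $N\ge2$, the vector $b_N(x)$ is independent of $\nabla z_N(x)$ and has covariance at least $c\,\mathrm{Id}$. Hence $\|\partial_tz_N\|_{\mathbb L^2}\ge cN^{1-s}-CN^{1-2s}$. Formula (3.3) with $j=2$ gives

$$\|\partial_t^2z_N\|_{\mathbb L^2}\le C\Big(N^{1-s}\|\partial_tb_N+b_N\cdot\nabla b_N\|_{\mathbb L^2}+N^{2-s}\|b_N\|_{\mathbb L^4}^2\Big)\le CN^{2-s}.$$

For large $N$, Taylor's formula now yields

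$$\|z_N(t)-z_N(0)\|_{\mathbb L^2}\ge ctN^{1-s}-Ct^2N^{2-s}.$$

Take $N$ within a factor two of $\varepsilon/t$, with $\varepsilon$ a small constant. ∎

## 4. Upper bound via clipped strain

This section shows that every dissipative ensemble stays within $C\omega(t)$ of the swept process. Comparing directly with $Z_K$ would lose a logarithm through the supremum of its strain. We therefore clip each layer first.

### 4.1 A comparison field with bounded strain

**Lemma 4.1 (Clipping).** For every $K$ there is a smooth random divergence-free field $\widetilde Z_K$ such that $\|\nabla\widetilde Z_K\|_\infty\le CK^{1-s}$ almost surely, for all times, and

$$\|z-\widetilde Z_K\|_{\mathbb L^2}\le CK^{-s},\qquad\|\partial_t\widetilde Z_K+\widetilde Z_K\cdot\nabla\widetilde Z_K\|_{\mathbb L^2}\le C\sigma(K).$$

*Proof.* **Step 1: definition.** Let $Q_N$ have symbol $\tilde\varphi(k/N)\mathbb P(k)$, where $\tilde\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ is radial and equals one on $\operatorname{supp}\varphi$. Then $Q_Nz_N=z_N$. Choose $\beta\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ equal to the identity on the unit ball. For $N\le K$ set

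$$\lambda_N=N^{-s}(K/N)^{(1-s)/2},\qquad q_N=z_N-\lambda_N\beta(z_N/\lambda_N),$$

and define

$$r_K=\sum_{N\le K}Q_Nq_N,\qquad\widetilde Z_K=Z_K-r_K=\sum_{N\le K}\lambda_NQ_N\beta(z_N/\lambda_N).$$

It follows that $\|\nabla\widetilde Z_K\|_\infty\le C\sum_{N\le K}N\lambda_N\le CK^{1-s}$.

**Step 2: the clipped part is small.** Let $A_N$ be the event $|z_N(t,x)|>\lambda_N$. Markov's inequality with a high moment bounds its probability by $C(N/K)^{24}$. Moreover,

$$|q_N|\le C|z_N|\mathbf 1_{A_N},\qquad|(\partial_t+b_N\cdot\nabla)q_N|\le C|g_N|\mathbf 1_{A_N}.$$

Hölder's inequality gives

$$\|q_N\|_{\mathbb L^4}\le CN^{-s}(N/K)^3,\qquad\|(\partial_t+b_N\cdot\nabla)q_N\|_{\mathbb L^2}\le CN^{1-2s}(N/K)^3 .$$

In particular $\|r_K\|_{\mathbb L^2}\le CK^{-s}$, which proves the first estimate.

**Step 3: the residual.** Write $Q_Nq(x)=\int\kappa(h)q(x+h/N)\,dh$ with $\kappa$ Schwartz. For divergence-free $b$,

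$$[b\cdot\nabla,Q_N]q(x)=N\int\delta_{h/N}b_j(x)\,\partial_j\kappa(h)\,q(x+h/N)\,dh .$$

This has $L^2$ norm at most $C\|\nabla b\|_4\|q\|_4$. Now

$$(\partial_t+Z_K\cdot\nabla)Q_Nq_N=Q_N(\partial_t+b_N\cdot\nabla)q_N+[b_N\cdot\nabla,Q_N]q_N+(Z_K-b_N)\cdot\nabla Q_Nq_N .$$

By (3.2) and Step 2, each term has $\mathbb L^2$ norm at most $CN^{1-2s}(N/K)^3$. The sum over $N\le K$ is at most $CK^{1-2s}\le C\sigma(K)$. Finally,

$$\partial_t\widetilde Z_K+\widetilde Z_K\cdot\nabla\widetilde Z_K=F_K-(\partial_t+Z_K\cdot\nabla)r_K-r_K\cdot\nabla\widetilde Z_K .$$

The last term is bounded by $CK^{1-2s}$, and Lemma 3.2 bounds the first. ∎

### 4.2 Relative energy

**Proposition 4.2 (Comparison with the swept process).** A dissipative ensemble with initial law $\gamma_s$ can be coupled with $z$ so that $u(0)=z(0)$ and

$$\|u(t)-z(t)\|_{\mathbb L^2}^2+\bar e(t)\le C\omega(t)^2,\qquad0<t\le\min(T,1/2).$$

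*Proof.* Given $u$, draw the initial noises from their conditional law given $z(0)=u(0)$. Fix $t$, choose $K$ with $tK^{1-s}\asymp1$, and put $v=\widetilde Z_K$ and $w=u-v$. The function

$$\mathcal E=\|w\|_2^2+e=\|u(0)\|_2^2-2\langle u,v\rangle+\|v\|_2^2$$

is absolutely continuous in time. Testing the equation with $v$ gives

$$\mathcal E'=-2\int_D\nabla v:(w\otimes w\,dx+d\mathfrak R)-2\langle w,\partial_tv+v\cdot\nabla v\rangle .$$

Therefore $\mathcal E'\le CK^{1-s}\mathcal E+2\mathcal E^{1/2}\|\partial_tv+v\cdot\nabla v\|_2$. Grönwall's inequality, Minkowski's inequality and Lemma 4.1 yield

$$(\mathbb E\,\mathcal E(t))^{1/2}\le C\big(K^{-s}+t\sigma(K)\big).$$

Since $K^{-s}\asymp tK^{1-2s}\le t\sigma(K)\asymp\omega(t)$, the triangle inequality completes the proof. ∎

## 5. Lower bound from odd observables

This section exhibits one observable at each scale whose mean must grow while the law stays near $\gamma_s$. The observables are odd in $u$, and sweeping cancels from their evolution exactly.

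### 5.1 Choice of a profile

**Lemma 5.1 (A profile with nonzero transfer).** There is a real divergence-free field $\Psi(y)=\int_{\mathbb R^d}\widehat\Psi(\xi)e^{i\xi\cdot y}d\xi$, with $\widehat\Psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, such that

$$I(\Psi):=\int_{\mathbb R^d}|\nabla|^{d+2s}\Psi\cdot(\Psi\cdot\nabla\Psi)\,dy>0 .$$

*Proof.* Put $\nu=s+d/2>1$. Let $U=(-\partial_2\psi,\partial_1\psi,0,\dots,0)$, where

$$\psi=\cos x_1+\cos2x_2+\cos(x_1+2x_2).$$

The three squared wavenumbers are $1,4,5$. A direct computation gives

$$\int_D(-\Delta)^\nu U\cdot(U\cdot\nabla U)\,dx=-\tfrac12\big(1+3\cdot5^\nu-4^{\nu+1}\big).$$

This is negative, because $4=\frac14\cdot1+\frac34\cdot5$ and $x\mapsto x^\nu$ is strictly convex.

Take a nonzero Schwartz function $\chi\ge0$ with compactly supported Fourier transform, and set $\Psi=-\mathbb P(\chi(\varepsilon\cdot)U)$. Its transform consists of six bumps of width $O(\varepsilon)$, centered at points where all the symbols involved are smooth. Hence

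$$\varepsilon^dI(\Psi)\longrightarrow\tfrac12\big(1+3\cdot5^\nu-4^{\nu+1}\big)\int\chi^3>0 .$$

Fix $\varepsilon$ small. ∎

### 5.2 Growth at each scale

Set $\ell=(2\pi)^{-d}|\nabla|^{d+2s}\Psi$ and

$$L_Nu(x)=\int_{\mathbb R^d}\ell(h)\cdot u(x+h/N)\,dh,\qquad\Phi_N(u)=\int_D\sin(N^sL_Nu)\,dx .$$

The observable $\Phi_N$ is cylindrical. Its gradient $N^sL_N^*\cos(N^sL_Nu)$ has frequencies $|k|\asymp N$ and satisfies

$$\|D\Phi_N\|_2\le CN^s,\qquad\|\nabla D\Phi_N\|_\infty\le CN^{1+s}.\tag{5.1}$$

**Proposition 5.2 (A law cannot stay near $\gamma_s$).** There are $c,\delta_0>0$, depending only on $d$ and $s$, with the following property. Suppose that $(\mu_t)$ satisfies (2.1), that $\mu_0=\gamma_s$, and that for some $0<\delta\le\delta_0$,

$$W_2(\mu_{t'},\gamma_s)\le\delta,\qquad\bar e(t')\le\delta^2\qquad(0\le t'\le t).$$

Then $W_1(\mu_t,\gamma_s)\ge c\,t\,\sigma(\delta^{-1/s})$.

*Proof.* **Step 1: cancellation of sweeping.** Define

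$$\Pi_N(u)=\int_{\mathbb R^d}\nabla\ell(h):\delta_{h/N}u\otimes\delta_{h/N}u\,dh .$$

Expanding the increments and using $\operatorname{div}u=0$ gives

$$N\Pi_N(u)=u\cdot\nabla L_Nu-L_N\operatorname{div}(u\otimes u).\tag{5.2}$$

Also, $\cos(N^sL_Nu)\,u\cdot\nabla L_Nu$ is a divergence. Consequently

$$\mathcal G\Phi_N(u)=N^{1+s}\int_D\cos(N^sL_Nu)\,\Pi_N(u)\,dx .\tag{5.3}$$

**Step 2: the Gaussian mean.** Let $v$ have law $\gamma_s$ and put $X=N^sL_Nv(0)$. Its variance $\varsigma_N^2$ is bounded in $N$. The symbol of $L_N$ is $|k/N|^{d+2s}\overline{\widehat\Psi(k/N)}$, so

$$\mathbb E[Xv(x)]=N^{-s}\Psi_N(Nx),\qquad\Psi_N(y):=N^{-d}\sum_k\widehat\Psi(k/N)e^{ik\cdot y/N}.$$

The Riemann sums $\Psi_N$ are uniformly bounded and converge pointwise to $\Psi$.

For jointly Gaussian centered variables $X,Y,Y'$,

$$\mathbb E[YY'\cos X]=e^{-\varsigma_N^2/2}\big(\mathbb E[YY']-\mathbb E[XY]\,\mathbb E[XY']\big).$$

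By (5.2), $\Pi_N(v)$ has spatial mean zero. Homogeneity then gives $\mathbb E\,\Pi_N(v)(0)=0$. Thus

$$\mathbb E\,\mathcal G\Phi_N(v)=-N^{1-s}e^{-\varsigma_N^2/2}\int\nabla\ell(h):\big(\Psi_N(h)-\Psi_N(0)\big)^{\otimes2}dh .$$

Pass to the limit in the last integral and integrate by parts. Since $\int\ell\cdot\partial_j\Psi=0$, the limit is $-(2\pi)^{-d}I(\Psi)$. Hence there is a dyadic $N_0$ such that

$$\mathbb E\,\mathcal G\Phi_N(v)\ge cN^{1-s}\qquad(N\ge N_0).\tag{5.4}$$

**Step 3: stability of the mean.** Couple $u\sim\mu_{t'}$ with $v$ so that $\|u-v\|_{\mathbb L^2}\le\delta$. The increment bounds for $\gamma_s$ give

$$\|\Pi_N(v)\|_{\mathbb L^2}\le CN^{-2s},\qquad\|\Pi_N(u)-\Pi_N(v)\|_{\mathbb L^1}\le C(N^{-s}\delta+\delta^2).$$

The two cosines in (5.3) differ by at most $CN^s\delta$ in $\mathbb L^2$. Therefore

$$\mathbb E|\mathcal G\Phi_N(u)-\mathcal G\Phi_N(v)|\le CN^{1-s}(N^s\delta+N^{2s}\delta^2).$$

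By (5.1), the right side of (2.1) is at most $CtN^{1+s}\delta^2$. Combining these bounds with (5.4), we find $c_0>0$ such that

$$\int\Phi_N\,d(\mu_t-\gamma_s)\ge c\,tN^{1-s}\qquad\text{whenever }N\ge N_0,\ N^s\delta\le c_0 .$$

**Step 4: summation over scales.** Over this range of $N$, put

$$\Phi=\sum N^{1-3s}\Phi_N,\qquad\Sigma^2=\sum N^{2-4s}.$$

The Fourier supports of the gradients have bounded overlap, so (5.1) gives $\operatorname{Lip}\Phi\le C\Sigma$. Step 3 gives $\int\Phi\,d(\mu_t-\gamma_s)\ge ct\Sigma^2$. Thus $W_1(\mu_t,\gamma_s)\ge ct\Sigma$. If $\delta_0$ is small, then $\Sigma\asymp\sigma(\delta^{-1/s})$. ∎

### 5.3 The sharp modulus

**Theorem 5.3 (Speed of the law).** There are $c,C,t_0>0$, depending only on $d$ and $s$, such that the following hold for $0<t\le\min(t_0,T)$.

(i) Every dissipative ensemble with initial law $\gamma_s$ satisfies

$$c\,\omega(t)\le W_1(\mu_t,\gamma_s)\le W_2(\mu_t,\gamma_s)\le C\omega(t),\qquad ct^s\le\|u(t)-u(0)\|_{\mathbb L^2}\le Ct^s .$$

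(ii) Every statistical solution with initial law $\gamma_s$ satisfies

$$\sup_{t'\le t}W_2(\mu_{t'},\gamma_s)\ge c\,\omega(t).$$

*Proof.* In each of the three regimes, $t\,\sigma\big((A\omega(t))^{-1/s}\big)\asymp\omega(t)$ as $t\to0$, for any fixed $A>0$.

For (i), Proposition 4.2 and Lemma 3.1 give the upper bound on $W_2$. They also allow us to apply Proposition 5.2 with $\delta=C\omega(t)$, which gives the lower bound on $W_1$. The estimate for samples follows from Proposition 4.2 and Lemma 3.3, because $\omega(t)=o(t^s)$.

For (ii), either the supremum exceeds $\omega(t)$, or Proposition 5.2 applies with $\delta=\omega(t)$. ∎

**Remark 5.4 (Kolmogorov scaling).** For $s=1/3$, samples move by $t^{1/3}$ and the law moves by $t^{1/2}$. These are the Eulerian and Lagrangian exponents of [Te]. For $1/2<s<1$, the law leaves $\gamma_s$ at finite speed although its samples do not.

## 6. Statistical solutions with slow sampler paths

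A bound on the distance from the initial law does not control the speed at positive times. This section constructs solutions whose speed is controlled on all of $(0,T]$.

**Theorem 6.1 (Slow sampler paths).** Let $0<\alpha\le1$ and $\alpha<s/(1-s)$. There is a statistical solution on $[0,T]$ with $\mu_0=\gamma_s$, and a sampler path $\Gamma$ for it, such that

$$(\mathbb E\|\dot\Gamma(t)\|_2^q)^{1/q}\le C_q\,t^{\alpha-1}\qquad\text{for all }q<\infty .$$

It is the law of a random weak solution. It also satisfies the correlation hierarchy and the time-regularity condition of [LMP].

### 6.1 Two time variables

We separate the time $t$ of the swept process from the *age* $\tau\in(0,T]$, which is the time since the Euler flow was started.

Call a function $f(\tau,t,x)$ of the noises *regular* if:

- it is smooth and $f(\tau,t,\cdot)=f(\tau,0,\cdot)\circ\theta_t$;
- the spatial supremum of each derivative has finite moments of all orders, locally uniformly in $\tau$.

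Regularity is preserved by products, derivatives, Fourier multipliers of polynomial growth, and square roots of fields bounded below by a positive constant.

Write $f=O(\lambda)$ in $X$ if $(\mathbb E\|f(\tau,t)\|_X^q)^{1/q}\le C_q\lambda$ for every $q<\infty$. With $\mathcal D=\partial_\tau+\partial_t$, we seek regular solutions of

$$\mathcal Dv+\mathbb P\operatorname{div}(v\otimes v+R)=0,\qquad\operatorname{div}v=0,\qquad R=R^\top .\tag{6.1}$$

When $R=0$, the curve $v(\tau,\tau)$ solves Euler, and $v(\tau,0)$ has the same one-time laws. It therefore suffices to control $\partial_\tau v$.

Put $s'=\alpha/(1+\alpha)$ and $\tau_K=TK^{s'-1}$. Then $s'<s$, $s'\le1/2$, and

$$\sigma(K)\le CK^{1-2s'},\qquad\tau_KK^{1-2s'}\asymp K^{-s'}\asymp\tau_K^\alpha .$$

We use the symmetric antidivergence $\mathcal Rf=\Delta^{-1}(\nabla f+\nabla f^\top-\mathrm{Id}\operatorname{div}f)$. For mean-zero $f$ it satisfies $\operatorname{div}\mathcal Rf=f$ and $\|\mathcal Rf\|_2\le C\|f\|_{\dot H^{-1}}$.

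### 6.2 Linear correction and gluing

Let $\mathcal L_Ky=\mathbb P\operatorname{div}(Z_K\otimes y+y\otimes Z_K)$. Let $\mathcal S_K(t,t')$ be the propagator of $\partial_t+\mathcal L_K$ on mean-zero divergence-free fields.

**Lemma 6.2 (Linear bounds).** The operator norms of $\mathcal S_K(t,t')$ on $L^2$ and on $\dot H^{-1}$ have all moments bounded, uniformly in $K$ and $0\le t-t'\le4\tau_K$.

*Proof.* We claim that $|\langle\mathcal L_Ky,y\rangle_X|\le C\|\nabla Z_K\|_\infty\|y\|_X^2$ for both spaces $X$. For $L^2$ this is immediate.

For $\dot H^{-1}$, write $Z=Z_K$, $y=\Delta\phi$ and $A_{ji}=\partial_j\phi_i-\partial_i\phi_j$. Then

$$\langle\mathcal L_Ky,y\rangle_{\dot H^{-1}}=2\int\Delta\phi\cdot(Z\cdot\nabla\phi)+\int Z_i\,(\partial_kA_{kj})A_{ji}.$$

The first integral equals $-\int\partial_kZ_j\,\partial_j\phi\cdot\partial_k\phi$. In the second, use

$$(\partial_kA_{kj})A_{ji}=\partial_k(A_{kj}A_{ji})+\tfrac14\partial_i|A|^2$$

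and integrate by parts. This proves the claim. Both operator norms are thus at most $\exp\big(C\int_{t'}^t\|\nabla Z_K\|_\infty\big)$.

Bernstein's inequality from $L^p$ to $L^\infty$, with $d/p\le s-s'$, and Gaussian moment bounds give

$$(\mathbb E\|z_K\|_\infty^q)^{1/q}\le C\sqrt q\,K^{-s'},\qquad(\mathbb E\|\nabla Z_K\|_\infty^q)^{1/q}\le C\sqrt q\,K^{1-s'}.\tag{6.2}$$

The integral in the exponent therefore has Gaussian tails, uniformly in $K$. ∎

Define

$$y_K(\tau,t)=-\int_{t-\tau}^t\mathcal S_K(t,t')\,\mathbb PF_K(t')\,dt',\qquad v_K=Z_K+y_K,\qquad h_K=v_K-v_{K/2}\quad(K\ge2).$$

Then $\mathcal Dy_K+\mathcal L_Ky_K=-\mathbb PF_K$. Hence $v_K$ solves (6.1) with stress $-y_K\otimes y_K$.

These fields are regular. Indeed, $Z_K$ is a Gaussian trigonometric polynomial, so the growth factor in each $H^m$ energy estimate has all moments. Derivatives in $t$ and $\tau$ are then bounded using the equation and (3.3).

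**Lemma 6.3 (Adjacent resolutions).** For $\tau\le\min(T,4\tau_K)$:

- $y_K$, $\tau_K\partial_\tau y_K$, $h_K$ and $\tau_K\partial_\tau h_K$ are $O(K^{-s'})$ in $L^2$;
- $h_K$ and $\tau_K\partial_\tau h_K$ are $O(\tau_KK^{-2s'})$ in $\dot H^{-1}$.

*Proof.* We have $\partial_\tau y_K=-\mathcal S_K(t,t-\tau)\mathbb PF_K(t-\tau)$. By Lemmas 3.2 and 6.2, this is $O(K^{1-2s'})$ in $L^2$. Integration in $\tau$ and (3.2) give the first assertion.

The field $\partial_\tau h_K=\partial_\tau(y_K-y_{K/2})$ solves

$$(\mathcal D+\mathcal L_K)\partial_\tau h_K=-(\mathcal L_K-\mathcal L_{K/2})\partial_\tau y_{K/2},\qquad\partial_\tau h_K|_{\tau=0}=-\mathbb Pf_K .$$

The source has $\dot H^{-1}$ norm at most $C\|z_K\|_\infty\|\partial_\tau y_{K/2}\|_2$. Duhamel's formula, (6.2) and Lemma 3.2 give

$$\partial_\tau h_K=O\big(K^{-2s'}+\tau_KK^{1-3s'}\big)=O(K^{-2s'})\quad\text{in }\dot H^{-1}.$$

Finally, $h_K|_{\tau=0}=z_K=O(K^{-1-s'})=O(\tau_KK^{-2s'})$ in $\dot H^{-1}$. Integrate in $\tau$. ∎

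On $[\tau_K,\tau_{K/2}]$, $K\ge2$, choose a smooth $\chi(\tau)\in[0,1]$ that equals one near the left endpoint and zero near the right endpoint, with $|\chi^{(i)}|\le C_i\tau_K^{-i}$. Set

$$v^0=\chi v_K+(1-\chi)v_{K/2},\qquad R^0=R^{\rm quad}+R^{\rm lin},$$

where

$$R^{\rm quad}=\chi(1-\chi)h_K^{\otimes2}-\chi\,y_K^{\otimes2}-(1-\chi)\,y_{K/2}^{\otimes2},\qquad R^{\rm lin}=-\chi'\,\mathcal Rh_K .$$

These pieces form a regular solution of (6.1) for $\tau\in(0,T]$. By Lemma 6.3, in $L^2$,

$$v^0-z=O(\tau^\alpha),\qquad\partial_\tau v^0=O(\tau^{\alpha-1}),\qquad R^{\rm lin},\ \tau\partial_\tau R^{\rm lin}=O(\tau^{2\alpha}).\tag{6.3}$$

### 6.3 Removing the stress at controlled speed

We now add oscillations whose phases depend on $x$ alone. The derivative $\partial_\tau$ therefore never falls on a phase. Below, $\Omega$ is the probability space of the noises.

**Lemma 6.4 (One oscillation).** Let $v$ be regular and divergence-free. Let $a$ be a regular scalar that vanishes for $\tau$ outside a compact set $J\subset(0,T]$. Fix $\eta\in\mathbb Z^d\setminus\{0\}$, $q<\infty$ and $\varepsilon>0$.

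There are a regular divergence-free $w$ and a regular symmetric $R'$, both vanishing for $\tau\notin J$, such that

$$\mathcal Dw+\mathbb P\operatorname{div}\big((v+w)^{\otimes2}-v^{\otimes2}+R'\big)=\mathbb P\operatorname{div}(a^2\eta\otimes\eta).$$

At every age they satisfy

$$\sum_{i\le2}\|\partial_\tau^iR'\|_{L^q(\Omega;L^1)}\le\varepsilon,\qquad\|\partial_\tau^iw\|_{L^q(\Omega;L^2)}\le|\eta|\,\|\partial_\tau^ia\|_{L^q(\Omega;L^2)}+\varepsilon\quad(i=0,1).$$

*Proof.* Choose a nonzero integer vector $k\perp\eta$ and put $A=(\eta\otimes k-k\otimes\eta)/|k|^2$. Take a smooth periodic function $\Theta$ with $\|\Theta'\|_2=1$ and $\|\Theta'\|_1$ small. For $\lambda\in\mathbb N$, evaluate $\Theta$ and $\Theta'$ at $\lambda k\cdot x$, and set

$$w=\lambda^{-1}\operatorname{div}(a\Theta A)=w_p+\lambda^{-1}\Theta A\nabla a,\qquad w_p=a\Theta'\eta .$$

The antisymmetry of $A$ gives $\operatorname{div}w=0$. Since $\eta\cdot k=0$, the required identity holds with

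$$-R'=\mathcal R\mathcal Dw+v\otimes w+w\otimes v+\big(w^{\otimes2}-w_p^{\otimes2}\big)+\mathcal R\big[(\Theta'^2-1)(\eta\cdot\nabla a^2)\eta\big].$$

For a smooth mean-zero periodic function $\phi$, one integration by parts gives

$$\|g\,\phi(\lambda k\cdot x)\|_{H^{-1}}\le C_\phi\lambda^{-1}\|g\|_{C^1}.$$

Also, $\mathcal R\operatorname{div}$ is bounded on $L^2$. It follows that

$$\sum_{i\le2}\|\partial_\tau^iR'\|_1\le\big(\|\Theta'\|_1+C_\Theta\lambda^{-1}\big)P,$$

where $P$ is a fixed polynomial in the suprema of finitely many derivatives of $a$ and $v$. Taking $\phi=\Theta'^2-1$ also gives

$$\|\partial_\tau^iw\|_2\le|\eta|\,\|\partial_\tau^ia\|_2+C_\Theta\lambda^{-1/2}\|\partial_\tau^ia\|_{C^1}.$$

By regularity, all the random factors have moments bounded on $J$. Choose first $\Theta$ and then $\lambda$, both deterministic. ∎

*Proof of Theorem 6.1.*

**Step 1: one stage of the iteration.** Let $\eta_j$ enumerate the vectors $e_i$ and $e_i\pm e_l$, $i<l$. There are linear forms $c_j$, with $c_j(\mathrm{Id})>0$, such that $B=\sum_jc_j(B)\,\eta_j\otimes\eta_j$ for every symmetric matrix $B$. For example, assign $\frac{\operatorname{tr}B}{4d^2}\pm\frac12B_{il}$ to $e_i\pm e_l$, and $B_{ii}-\frac{(d-1)\operatorname{tr}B}{2d^2}$ to $e_i$. Fix $A_0$ so large that $c_j(A_0\rho\,\mathrm{Id}+B)\asymp\rho$ whenever $|B|\le\rho$.

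Put $J_K=[\tau_{2K},\tau_{K/2}]\cap(0,T]$. Choose smooth functions $\psi_K(\tau)$ supported in $J_K$, with $\sum_K\psi_K^2=1$ and $|\psi_K'|\le C/\tau_K$.

Suppose $(v,R)$ is a regular solution of (6.1). Suppose also that on each $J_K$ we have a regular $\rho_K\ge|R|$, bounded below by a positive constant. Define

$$a_{K,j}=\psi_K\sqrt{c_j(A_0\rho_K\mathrm{Id}+R)} .$$

Then $\sum a_{K,j}^2\,\eta_j\otimes\eta_j-R$ is a scalar multiple of the identity, and

$$|a_{K,j}|+\tau_K|\partial_\tau a_{K,j}|\le C\sqrt{\rho_K}+C\tau_K\frac{|\partial_\tau\rho_K|+|\partial_\tau R|}{\sqrt{\rho_K}}.\tag{6.4}$$

Apply Lemma 6.4 successively to the pairs $(K,j)$, updating $v$ each time. Only boundedly many steps affect any given $J_K$. The result is a regular solution of (6.1) whose stress is the sum of the tensors $R'$. The tolerances and moment exponents can be prescribed separately for each $K$.

**Step 2: the first stage.** Start from $(v^0,R^0)$. On $J_K$, let $Y$ be the vector listing $y_{K/2},y_K,y_{2K},h_K,h_{2K}$, omitting undefined entries. Then

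$$|R^{\rm quad}|\le|Y|^2,\qquad|\partial_\tau R^{\rm quad}|\le C|Y|\big(|\partial_\tau Y|+|Y|/\tau_K\big).$$

Take $\rho_K=|Y|^2+(K^{-4s'}+|R^{\rm lin}|^2)^{1/2}$. The right side of (6.4) is at most

$$C\Big(|Y|+\tau_K|\partial_\tau Y|+K^{-s'}+|R^{\rm lin}|^{1/2}+K^{s'}\tau_K|\partial_\tau R^{\rm lin}|\Big).$$

By Lemma 6.3 and (6.3), this is $O(K^{-s'})$ in $L^2$.

In Lemma 6.4 use moment exponents at least $K$ and tolerances at most $K^{-1}$. For each fixed $q$, only finitely many $K$ have too small an exponent, and regularity covers those. The new field $v^1$ therefore satisfies the first two bounds in (6.3).

**Step 3: the later stages.** Given $(v^n,R^n)$, $n\ge1$, take

$$\rho_K=C_K\int_{J_K}\Big(\varepsilon_{n,K}^2+\sum_{i\le2}|\partial_\tau^iR^n|^2\Big)^{1/2}d\tau ,\qquad \varepsilon_{n,K}>0.$$

By the one-dimensional Sobolev inequality, $C_K$ can be chosen independently of $n$ so that $\rho_K\ge|R^n|+|\partial_\tau R^n|$ on $J_K$. Since $\partial_\tau\rho_K=0$, (6.4) gives

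$$\|a_{K,j}\|_2+\|\partial_\tau a_{K,j}\|_2\le C_K'\|\rho_K\|_1^{1/2}.$$

The constants $C_K'$ are also independent of $n$. The right side can be made arbitrarily small in any prescribed moment by choosing $\varepsilon_{n,K}$ and the tolerances of the preceding stage. We can therefore arrange that, for $\tau\in J_K$,

$$\sum_{i\le1}\|\partial_\tau^i(v^{n+1}-v^n)\|_{L^{n+K}(\Omega;L^2)}\le2^{-n}\tau,\qquad\|R^n\|_{\mathbb L^1}\le2^{-n}.$$

For a fixed $q$, only finitely many pairs $(n,K)$ have $n+K<q$. Hence $v^n$ and $\partial_\tau v^n$ converge in every $L^q(\Omega;L^2)$, locally uniformly in $\tau$ and uniformly in $t$. The limit $u$ satisfies

$$u-z=O(\tau^\alpha),\qquad\partial_\tau u=O(\tau^{\alpha-1})\quad\text{in }L^2.\tag{6.5}$$

**Step 4: the solution and its sampler.** Put $U(\tau)=u(\tau,\tau)$ and $U(0)=z(0)$. By (6.5) and Lemma 3.3, $U$ is continuous from $[0,T]$ into $\mathbb L^2$, and all moments of $\|U(\tau)\|_2$ are bounded.

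Pass to the limit in (6.1) along $t=\tau$, and then let the initial age tend to zero. For every smooth divergence-free $\phi$ and every $\tau$, almost surely,

$$\langle U(\tau),\phi\rangle=\langle z(0),\phi\rangle+\int_0^\tau\!\!\int_DU\otimes U:\nabla\phi\,dx\,d\tau'.$$

The chain rule shows that $\mu_\tau=\operatorname{Law}U(\tau)$ is a statistical solution. Applied to products of linear observables, it gives the correlation hierarchy. For $L>1+d/2$ we also obtain $\mathbb E\|U(\tau)-U(\tau')\|_{H^{-L}}\le C|\tau-\tau'|$, which is time-regularity.

Finally, set

$$\Gamma(\tau)=z(0)+\int_0^\tau\partial_\tau u(\tau',0)\,d\tau'.$$

By (6.5), $\Gamma$ is almost surely absolutely continuous, and $\Gamma(\tau)=u(\tau,0)$ almost surely for each $\tau$. Since $U(\tau)=u(\tau,0)\circ\theta_\tau$, Lemma 3.1 gives $\operatorname{Law}\Gamma(\tau)=\mu_\tau$. The speed bound is (6.5). ∎

## 7. Applications: thresholds for speed and action

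This section answers the question posed in the introduction. For $1<p\le\infty$ put

$$s_p=\frac{p-1}{2p-1},\qquad s_\infty=\frac12 .$$

Directly from the definition of $\omega$:

- if $p<\infty$ and $s\le s_p$, then $\omega(t)\ge t^{1-1/p}$ for $t\le1$;
- if $s\le1/2$, then $\omega(t)/t\to\infty$ as $t\to0$.

By Hölder's inequality, it follows that

$$s\le s_p,\ \ g\in L^p(0,T)\quad\Longrightarrow\quad\int_0^t|g|=o(\omega(t)).\tag{7.1}$$

### 7.1 Which ensembles can be sampled

**Theorem 7.1 (Exact thresholds).** Let $d\ge2$, $0<s<1$ and $1<p\le\infty$. The following are equivalent.

(i) Some statistical solution with initial law $\gamma_s$ has a sampler path with $(\mathbb E\|\dot\Gamma\|_2^2)^{1/2}\in L^p(0,T)$.

(ii) $s>s_p$.

In particular, bounded mean-square speed is possible exactly when $s>1/2$. Finite Benamou–Brenier action $\mathbb E\int_0^T\|\dot\Gamma\|_2^2\,dt$ is possible exactly when $s>1/3$.

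*Proof.* Any sampler path satisfies

$$\sup_{t'\le t}W_2(\mu_{t'},\gamma_s)\le\int_0^t\|\dot\Gamma\|_{\mathbb L^2}\,dt'.$$

If (i) held with $s\le s_p$, then (7.1) would contradict Theorem 5.3(ii).

Conversely, suppose $s>s_p$, which means $s/(1-s)>1-1/p$. For $p<\infty$, apply Theorem 6.1 with $1-1/p<\alpha<\min(1,s/(1-s))$. For $p=\infty$, apply it with $\alpha=1$. ∎

### 7.2 Consequences for approximate samplers

Recall the metric $d_T(\mu,\nu)=\int_0^TW_1(\mu_t,\nu_t)\,dt$ of [LMP].

**Corollary 7.2 (Failure of uniform path bounds).** Let $(\mu_t)$ be the law of a dissipative ensemble with $\mu_0=\gamma_s$, and let $s\le s_p$. If random absolutely continuous paths $\Gamma^n$ have laws $\mu^n_t$ with $d_T(\mu^n,\mu)\to0$, then

$$\big\|\,\mathbb E\|\dot\Gamma^n\|_2\,\big\|_{L^p(0,T)}\longrightarrow\infty .$$

Thus Assumption 7.6 of [Ar] must fail when $s\le1/2$. The action bound in its Assumption 8.6 must fail when $s\le s_p$.

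*Proof.* Suppose not. Along a subsequence, $\mathbb E\|\dot\Gamma^n\|_2$ converges weakly-$*$ in $L^p$ to some $g$, and $W_1(\mu_t^n,\mu_t)\to0$ for a.e. $t$. Hence

$$W_1(\mu_{t'},\mu_t)\le\int_{t'}^tg\qquad\text{for a.e. }t'<t .$$

Let $t'\to0$ and use both bounds in Theorem 5.3(i). This gives $c\,\omega(t)\le\int_0^tg$ for a.e. small $t$, contradicting (7.1). ∎

**Remark 7.3 (Why $1/3$ appears).** Heuristically, the layer at wavenumber $N$ changes its law at speed $N^{1-2s}$ during a turnover time $N^{s-1}$. Its quadratic action is then $N^{1-3s}$. This is also the scaling of the energy flux in Onsager's criterion. At $s=1/3$ every octave contributes the same action, and the sum diverges.

## 8. Conclusion

For rough Gaussian data, sweeping determines the short-time motion of individual Euler flows, but it does not determine the motion of their law. The law moves at the rate set by strain and pressure. This rate has the same order for every dissipative continuation, and it gives exact thresholds for sampler speed and action.

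Two questions remain open. The first is whether the solutions of Theorem 6.1 can also be made to satisfy the energy inequality. The second is whether a dissipative ensemble with $s\le1/2$ moves at finite speed once its small scales have ceased to be Gaussian.
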